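# The minimax delay for detecting weak changes in Hawkes networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event streams on a large network may change at many nodes at once, and only slightly at each. How soon can such a change be detected, and how much does it help to know the graph? We answer both questions for Hawkes networks whose influence matrix increases by an unknown amount. Suppose that node $v$ has $k_v$ candidate parents, the change has Kullback–Leibler rate at least $I$, and the average run length must be at least $\gamma$. Up to constants independent of the number of nodes $d$, the minimax delay is the solution $L$ of
$$L\,I=\Big(\log\gamma\,\sum_v\min(k_v,L)\Big)^{1/2}.$$
The law covers general candidate graphs and pre-change networks with feedback, when the network is large relative to $\log\gamma$ and $\log^2 d\lesssim L\le\sqrt\gamma$. A distributed procedure attains it. For an unknown graph and Poisson pre-change data we also find the constant: in a wide weak-change regime the delay is $(1+o(1))\,d\log\gamma/I^2$. Ignorance of the graph thus squares the information per node, and an optimal procedure never compares two nodes.

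## I. Introduction

A coordinated campaign on a social platform, or a fault spreading through a computer system, need not make any single stream of events look unusual. It may only make many streams respond a little more to one another. Detecting it requires pooling evidence over time and over the network.

Li, Xie, Farajtabar, Verma and Song [1] formulated this task as change-point detection for Hawkes processes. They proposed a windowed likelihood ratio statistic on a given topology and approximated its false-alarm rate. Its delay was studied by simulation. It clearly outperformed a sum of single-node statistics on small networks and tied with that baseline on the largest ones.

This leaves three questions: (*i*) how weak a change any procedure can detect within a given time; (*ii*) how the answer depends on the topology; and (*iii*) what remains possible when the topology is unknown. The classical benchmark $\log\gamma/I$ does not settle them, because it fixes the network and lets $\gamma\to\infty$. In applications the number of nodes is far larger than $\log\gamma$.

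**Our contributions.**

(*i*) We determine the order of the minimax delay uniformly in the network size. The topology enters only through the effective dimension $\sum_v\min(k_v,L)$.

(*ii*) We give a distributed procedure that attains this order. Nodes with few candidate parents regress on them. Nodes with many candidates ignore them and monitor the autocorrelation of their own residuals.

(*iii*) We prove the matching lower bound for every pre-change network with bounded rates and bounded mean cascade size. Feedback makes the regressors depend on the unknown edges, so the usual second-moment calculation does not apply directly. We instead control the posterior forecast of the intensity.

(*iv*) For an unknown topology we obtain the exact first-order delay. It is attained by the single-node baseline of [1] with its parameter frozen at an explicit value.

**Related work.** The benchmark $\log\gamma/I$ is due to Lorden [2] and, for dependent data, Lai [3]. CUSUM and score procedures for Hawkes networks appear in [4], [5], and [6] discusses information limits for temporal networks. Offline localization in high dimension is treated in [7], and recovery of sparse networks in [8], [9]. High-dimensional delay bounds are available for Gaussian mean shifts [10], [11]. We know of no earlier matching bounds for an unknown, diffuse change in a growing Hawkes network.

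The closest precedent for our effective dimension is the dense detection boundary $\min(\sqrt k/n,\,n^{-1/2})$ for one Gaussian regression with known noise variance [12]. Our procedure borrows non-anticipating estimation [13], sample splitting [14] and an inequality from [15]. The lower bound uses the classical relation between relative entropy and filtering [16], [17].

Sections II and III formulate the problem, and Section IV gives the procedures. Section V states the results, and Section VI applies them. All proofs are in the Appendix.

## II. Model and Formulation

### A. Hawkes networks

Let $N_v$ count the events at node $v\in\{1,\dots,d\}$. We use the exponential kernel of [1] and take its decay time as the unit of time. The state and the intensity are
$$X_u(t)=\int_{-\infty}^t e^{-(t-s)}dN_u(s),\qquad \lambda(t)=\mu+AX(t-).$$
Here $A_{vu}\ge0$ is the influence of $u$ on $v$. For $K\ge2$, let $\mathcal N_K$ consist of the pairs $(\mu,A)$ such that $A$ has spectral radius below one and
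$$\mu_v\ge 1/K,\qquad \bar\lambda_v:=\big((\mathrm{Id}-A)^{-1}\mu\big)_v\le K\quad\text{for all }v.$$
Cycles, self-loops and hubs with arbitrarily many followers are allowed.

The constants $c,C>0$ depend only on $K$ and may change from line to line. We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, $\ell^1$ and $\ell^\infty$ norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Stochastic integrands are evaluated at left limits.

### B. Information rate

Let $\lambda^*=\mu^*+A^*X$ be a second intensity. Put $Z=\lambda^*-\lambda$ and $\psi(x)=(1+x)\log(1+x)-x$. With expectations under the stationary law of $(\mu^*,A^*)$, define
$$I_v=\mathbb E\,[\lambda_v\psi(Z_v/\lambda_v)],\qquad J_v=\mathbb E\,Z_v^2 .$$
The sum $\sum_vI_v$ is the exact Kullback–Leibler rate. Unlike the mean-field expression in [1], it remains positive for changes that preserve all mean rates.

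## III. Sequential Change-Point Detection

Before the change the process is stationary with known parameters $(\mu,A)\in\mathcal N_K$. The observed history $\mathcal F_t$ includes the whole past. At an unknown time $\kappa\ge0$ the intensity switches to $\lambda^*$. The state $X$ is not reset at $\kappa$.

A *topology* assigns to each node $v$ a set $E_v$ of $k_v\ge1$ candidate parents. An unknown topology corresponds to $E_v=\{1,\dots,d\}$. A change is *admissible at level $I$* if

- $(\mu^*,A^*)\in\mathcal N_{2K}$;
- $\Delta=A^*-A$ is nonnegative, and its row $\Delta_v$ is supported on $E_v$;
- $\sum_vI_v\ge I$.

This covers both a change from Poisson to Hawkes and an increase of existing influence. The baseline may move in either direction, so event counts alone may reveal nothing.

The expected detection delay of a stopping time $\tau$ is Lorden's
$$\mathrm{EDD}(\tau)=\sup_\kappa\operatorname{ess\,sup}\mathbb E_\kappa[(\tau-\kappa)^+\mid\mathcal F_\kappa].$$
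Let $\mathbb P_\infty$ be the law with no change. The minimax delay is
$$D=\inf_{\tau:\ \mathbb E_\infty\tau\ge\gamma}\ \ \sup_{\text{admissible changes}}\mathrm{EDD}(\tau).$$
Throughout,
$$b=\log\gamma,\qquad k=\max_vk_v,\qquad m=\sum_vk_v,\qquad m(L)=\sum_v\min(k_v,L).$$

## IV. Algorithm for Online Detection

### A. Three-window procedure

Let $dR_v=dN_v-\lambda_v\,dt$ be the residual under the pre-change model. Fix a window length $L$ and small constants $\varepsilon,\eta_0$. Call $v$ *sparse* if $k_v\le\varepsilon L$, and *dense* otherwise. Put
$$\Phi_v=\big(\sqrt{k_v},\,(X_u)_{u\in E_v}\big),\qquad \eta=\eta_0\sqrt{b/m(L)}.$$

**Algorithm 1.** Divide time into cycles of length $6L$. A cycle starting at $t_0$ contains three windows $W_1,W_2,W_3$ of length $L$, each preceded by a gap of length $L$.

1. On $W_1$, each sparse node computes $B_v=\big(\mathrm{Id}+L^{-1}\int_{W_1}\Phi_v\Phi_v^\top dt\big)^{-1}$.
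2. On $W_2$, it computes $\hat\theta_v=B_v\,L^{-1}\int_{W_2}\Phi_v\,dR_v$.
3. On $W_3$, sparse nodes use the forecast $g_v=\langle\hat\theta_v,\Phi_v\rangle$. Dense nodes use $g_v=Y_v$, where $Y_v(t)=\int_{t_0}^te^{-(t-s)}dR_v(s)$. Form
$$U=\sum_v\int_{W_3}g_v\,dR_v,\qquad Q=\sum_v\int_{W_3}g_v^2\,(dN_v+\lambda_v\,dt).$$
4. At the end of the cycle, stop if $\eta U-\eta^2Q/2\ge\log(4\gamma)$ or if $|X|_1>d^3$.

The second stopping condition only guards against extreme histories.

**Remark 1 (Distributed implementation).** A sparse node needs the events of its candidate parents and its pre-change parents. A dense node needs only the latter. Each node reports two numbers per cycle.

### B. Single-node CUSUM

Suppose that $A=0$. Put $\eta=2I/d$ and
$$\ell_t=\sum_v\int_0^t\log\Big(1-\eta+\eta\frac{X_v}{\mu_v}\Big)dN_v-\eta\sum_v\int_0^t(X_v-\mu_v)\,ds .$$
This is the log-likelihood ratio for independent self-exciting nodes with unchanged mean rates. Stop at the first integer $n\ge1$ at which $\ell_n-\min_{j\in\{0,\dots,n\}}\ell_j\ge\log(4\gamma)$ or $|X(n)|_1>d^3$.

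## V. Theoretical Delay

We first relate information to the size of the change.

**Lemma 1.** For every admissible change, $|\Delta_v|^2\le CJ_v$ and $cJ_v\le I_v\le KJ_v$.

**Theorem 1 (Minimax delay).** There is $C=C(K)$ with the following property. Take any $(\mu,A)\in\mathcal N_K$ and any topology, and assume $C\le\log\gamma\le m/k$. Let $L_*$ be the unique positive solution of
$$L\,I=\sqrt{m(L)\log\gamma}.$$

(a) $D\le C(L_*+\log^2d)$, and Algorithm 1 attains this bound.

(b) If the column sums of $(\mathrm{Id}-A)^{-1}$ are at most $K$, and $C\log^2d\le L_*\le\sqrt\gamma$, then $D\ge L_*/C$.

The column sums in (b) are the mean cascade sizes before the change. They equal one in the Poisson case. When the $k_v$ are comparable, $m/k$ is of order $d$, so the run length may be exponential in the network size.

**Theorem 2 (Exact price of an unknown topology).** Let $A=0$, let the topology be unknown, and let $d\to\infty$. Put $L=d\log\gamma/I^2$ and assume
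$$\log\gamma=o(I),\qquad \log^2d=o(L),\qquad \log L=o(\log\gamma).$$
Restrict the admissible changes to those with $\max_vI_v\le\delta$, where $1/L\le\delta\to0$. Then
$$D=(1+o(1))\,\frac{d\log\gamma}{I^2},$$
and the single-node CUSUM attains this delay.

The assumptions hold, for example, when $\log\gamma=\log^2d$ and $I=d^a$ with $0<a<1/2$.

**Remark 2 (Interpretation).** Let $i=I/d$ be the information per node. The classical benchmark is $\log\gamma/(d\,i)$, and Theorem 2 replaces $i$ by $i^2$. New parents make the intensity of a node fluctuate, so its own events become positively correlated. This trace has the same sign whichever parents are responsible.

**Remark 3 (Changes of either sign).** If $k$ is bounded, Theorem 1 also holds without the condition $\Delta\ge0$, with constants depending on $k$. This includes the redistribution of influence in Case 4 of [1]. See the end of Appendix C.

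## VI. Examples

Table I evaluates the delay under the hypotheses of Theorem 1.

**Table I. Order of the minimax delay.**

| Candidate topology | Delay |
|---|---|
| Star, chain, or any bounded in-degree | $\sqrt{d\log\gamma}\,/I$ |
| $k$ candidate parents per node | $\min\{\sqrt{kd\log\gamma}\,/I,\ \ d\log\gamma/I^2\}$ |
| Unknown | $\min\{d\sqrt{\log\gamma}\,/I,\ \ d\log\gamma/I^2\}$ |

Even on a known chain, the classical benchmark is too optimistic by a factor $\sqrt{d/\log\gamma}$.

A list of $k$ candidates per node improves the order of the delay only if $k$ is smaller than the delay itself. Longer lists are no better than no list.

Pooling nevertheless works without any topology. The smallest information per node that can be detected within time $L\le d$ has order $\sqrt{\log\gamma/(dL)}$. It decreases with $d$, although the number of unknown parameters grows as $d^2$.

## VII. Summary

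We have determined the order of the minimax delay for weak changes in large Hawkes networks, and its leading constant for an unknown topology with Poisson pre-change data. The results do not settle delays below $\log^2d$, run lengths above $e^{m/k}$, or changes of both signs on dense topologies. They assume known pre-change parameters.

## Appendix A: Proof of Theorem 1

We use Lemmas 1–7, which are proved independently in Appendix C. Put $k_L=\min(k,L)$. Since $\min(k_v,L)\ge k_vk_L/k$, the hypothesis gives
$$b\,k_L\le m(L),\qquad b\le d. \tag{1}$$
In particular, $d$ is large. Since $m(L)/L$ is nonincreasing,
$$\frac{LI}{\sqrt{b\,m(L)}}\ge\sqrt{L/L_*}\quad\text{for }L\ge L_*, \tag{2}$$
with the reverse inequality for $L\le L_*$.

### A. False alarms

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that $\exp(\eta U-\eta^2Q/2)$ is dominated by a stochastic exponential under $\mathbb P_\infty$. Its mean is therefore at most one.

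Lemma 2 and Jensen's inequality give $\mathbb E_\infty e^{c|X|_1/d}\le C$. Hence $\mathbb P_\infty(|X|_1>d^3)\le1/(4\gamma)$.

The probability of stopping within $n$ cycles is thus at most $n/(2\gamma)$. It follows that $\mathbb E_\infty\tau\ge\gamma$.

### B. Upper bound

We choose $\varepsilon$ first, then $\eta_0$. We then take $L=C(L_*+\log^2d)$ with $C$ large, so that in particular $\log^2d\le\varepsilon L$.

It suffices to show that a cycle starting after the change, with $|X(t_0)|_1\le d^3$, ends in an alarm with conditional probability at least $1/2$. This gives $\mathrm{EDD}\le18L$. By Lemma 6 we may treat its three windows as independent and stationary, at the cost of a negligible probability and an error of one in the statistic.

Write $dR_v=Z_v\,dt+dM_v$, where $M$ is the post-change martingale. Let $J=J_{\rm s}+J_{\rm d}$ be the sum of the $J_v$, split between sparse and dense nodes. Lemma 1 gives $J\ge I/K$. Put
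$$\mathcal V=\sqrt{k_L}\,LJ+m(L).$$

*Sparse nodes: signal.* We have $Z_v=\langle\theta_v,\Phi_v\rangle$, where $\theta_v=((\mu_v^*-\mu_v)/\sqrt{k_v},\Delta_v)$. Since
$$|\mu_v^*-\mu_v|\le|\mathbb EZ_v|+2K\sqrt{k_v}\,|\Delta_v|,$$
Lemma 1 gives $|\theta_v|^2\le CJ_v$.

Drop the index $v$, and let $\mathrm{av}_i$ denote the time average over $W_i$. Define
$$\Gamma=\mathbb E\Phi\Phi^\top,\quad G_i=\mathrm{av}_i(\Phi\Phi^\top),\quad a_i=B^{1/2}G_i\theta,\quad \bar a=B^{1/2}\Gamma\theta.$$
With tildes denoting centering,
$$a_i-\bar a=(B^{1/2}\mathbb E\Phi)\,\mathrm{av}_i\tilde Z+B^{1/2}\big(\mathrm{av}_i(\tilde\Phi Z)-\mathbb E\tilde\Phi Z\big).$$
Here $B\preceq\mathrm{Id}$. Also $|B^{1/2}\mathbb E\Phi|\le1+|\mathrm{av}_1\tilde\Phi|$, because $(\mathrm{av}_1\Phi)(\mathrm{av}_1\Phi)^\top\preceq G_1$. Lemma 4 therefore yields
$$\big\||a_i-\bar a|\big\|_4\le C\,\frac{\log d+\sqrt{k_v}}{\sqrt L}\sqrt{J_v}\le C\sqrt{\varepsilon J_v}. \tag{3}$$

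Sum over the sparse nodes. By Cauchy–Schwarz,
$$J_{\rm s}^2\le\Big(\sum|\bar a|^2\Big)\Big(\sum\theta^\top(G_1+\mathrm{Id})\theta\Big),$$
and the last factor has mean at most $CJ_{\rm s}$. Markov's inequality and (3) show that, for small $\varepsilon$,
$$\sum\langle a_2,a_3\rangle\ge cJ_{\rm s}\quad\text{with probability at least }0.95. \tag{4}$$

*Sparse nodes: noise.* Put $\Omega=B^{1/2}\Gamma B^{1/2}$ and $e=\|G_1-\Gamma\|_{\rm F}$. Lemma 4 gives $\mathbb Ee^2\le Ck_v^2/L\le Ck_v$. Writing $\Gamma=G_1+(\Gamma-G_1)$, we get
$$\|\Omega\|_{\rm op}\le1+e,\qquad\|\Omega\|_{\rm F}\le\sqrt{k_v+1}+e.$$
Since $|a_1|^2\le\mathrm{av}_1Z^2$, (3) also gives $\||a_i|\|_4\le C\sqrt{J_v}$. With $|w|_\Gamma^2=w^\top\Gamma w$, it follows that
$$\mathbb E|BG_i\theta|_\Gamma^2=\mathbb E\,a_i^\top\Omega a_i\le C\sqrt{k_L}\,J_v. \tag{5}$$

Let $n_i=L^{-1}\int_{W_i}\Phi\,dM_v$. These vectors are uncorrelated across nodes, and Lemma 3(b) gives $\operatorname{Cov}(n_i)\preceq C\Gamma/L$. Thus
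$$\mathbb E|Bn_2|_\Gamma^2\le C\,\mathbb E\|\Omega\|_{\rm F}^2/L\le Ck_v/L.$$
As $\hat\theta=B(G_2\theta+n_2)$, we obtain
$$L\sum\mathbb E|\hat\theta|_\Gamma^2\le C\mathcal V. \tag{6}$$

The sparse part of $U$ equals
$$L\sum\langle a_2,a_3\rangle+L\sum n_2^\top BG_3\theta+L\sum\hat\theta^\top n_3 .$$
By independence of the windows, (5) and (6), the last two terms have second moments at most $C\mathcal V$. By Lemma 3(b) and (6), the sparse part of $Q$ has mean at most $C\mathcal V$.

*Dense nodes.* There are at most $m(L)/(\varepsilon L)$ dense nodes. By Lemma 5, their part of $U$ is at least $LJ_{\rm d}/2$, minus an error with $L^2$ norm at most
$$C\sqrt\varepsilon\,LJ_{\rm d}+C\sqrt{m(L)/\varepsilon}.$$
By Lemma 2, their part of $Q$ has mean at most $Cm(L)/\varepsilon$.

*Conclusion.* Fix $\varepsilon$ small. With probability at least $0.8$ we have $U\ge cLJ-C\sqrt{\mathcal V}$ and $Q\le C\mathcal V$. By (1), $\eta\sqrt{k_L}\le\eta_0$. For small $\eta_0$, therefore,
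$$\eta U-\tfrac12\eta^2Q\ \ge\ c\eta LJ-C(1+\eta^2\mathcal V)\ \ge\ \tfrac c2\eta LJ-Cb .$$
By (2), $\eta LJ\ge(\eta_0/K)\,b\sqrt{L/L_*}$. The statistic exceeds $\log(4\gamma)+1$ once $L/L_*$ is a large constant. This proves (a).

### C. Lower bound

We show that $D\ge L/2$ whenever
$$C\log^2d\le L\le\sqrt\gamma/16,\qquad LI\le c\sqrt{b\,m(L)}. \tag{7}$$
By the reverse of (2), a small constant multiple of $L_*$ satisfies (7).

Fix $\tau$ with $\mathbb E_\infty\tau\ge\gamma$. Condition throughout on the event of Lemma 7, and shift time so that the change occurs at $0$. Then
$$|X(-L)|_1\le16Kd,\qquad \mathbb P_\infty(\tau\le L)\le\gamma^{-1/2}.$$

**Step 1: A prior that preserves all rates.** Choose $S_v\subset E_v$ of size $n_v=\min(k_v,\lfloor L\rfloor)$, and put $m'=\sum n_v\ge m(L)/2$. For a small constant $a$, set
$$\alpha=a/\sqrt L,\qquad p=a\sqrt{b/m'}.$$
By (1), $p\le1/4$ and $pn_v\le2a\sqrt L$.

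Split $S_v$ into the least number $q_v$ of groups of size at most $1/(2p)$. Then $q_v\le1+4pn_v$, so $\alpha q_v\le9a$. Independently in each group, select at most one member, each with probability $p$. Let $\xi_{vu}$ indicate selection, and put
$$\Delta=\alpha\xi,\qquad\mu^*=\mu-\Delta\bar\lambda .$$

For small $a$ we have $\mu^*\ge\mu/2$ and $(\mathrm{Id}-A^*)\bar\lambda=\mu^*$. Hence both $(\mu^*,A^*)$ and $(\mu,A^*)$ belong to $\mathcal N_{2K}$. Also $Z=\Delta\tilde X$, where $\tilde X=X-\bar\lambda$.

The number of selected edges is a sum of independent indicators with mean $pm'\ge ab/2$. For large $b$ it exceeds half its mean with probability at least $0.9$. By Lemma 1 the information is then at least $ca^3\sqrt{bm'}/L$. So the change is admissible, provided the constant $c$ in (7) is small.

Let $\bar{\mathbb P}$ be the mixture law. Expectations below refer to it.

**Step 2: Stopping.** After time $-L$ the intensity is at most $\mu+A^*X$. By Lemma 2, each $X_u(t)$ with $t\ge-L/2$ has moments bounded uniformly in $\xi$. Define
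$$\sigma=L\wedge\inf\Big\{t\ge0:\ \max_u\Big(\tilde X_u(t)^2+\int_0^t\tilde X_u^2\,ds\Big)>C_1L\Big\}.$$
The last assertion of Lemma 2, with $x=5\log d$, gives $\bar{\mathbb P}(\sigma<L)\le d^{-4}$ for a suitable $C_1=C_1(K)$.

**Step 3: Reduction to one row.** Let
$$\pi_v(t)=\mathbb E[\xi_v\mid\mathcal F_t],\qquad V_v=\langle\pi_v,\tilde X\rangle.$$
Under $\bar{\mathbb P}$, node $v$ has $\mathcal F_t$-intensity $\lambda_v+\alpha V_v$. The point-process likelihood formula and $\psi(x)\le x^2$ give
$$\mathrm{KL}\big(\bar{\mathbb P}|_{\mathcal F_\sigma}\,\big\|\,\mathbb P_\infty|_{\mathcal F_\sigma}\big)\le K\alpha^2\sum_v\mathbb E\int_0^\sigma V_v^2\,dt. \tag{8}$$

Both the prior and the likelihood factor over the rows of $\xi$. Hence $\pi_v$ does not change when all other rows are revealed. To bound the $v$th term of (8), we may therefore condition on those rows.

Fix $v$ and write $S=S_v$, $n=n_v$, $\pi=\pi_v$ and $V=V_v$. Let $\Delta'$ be $\Delta$ with row $v$ set to zero, and let $A'=A+\Delta'$.

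**Step 4: The other rows do not correlate the candidates.** Let $y=\mathbf 1_S^\top(\mathrm{Id}-A')^{-1}$, so that $|y|_1\le Cn$. We claim that the event $\mathcal G_v=\{|y|_\infty\le3K\}$ has probability at least $1-d^{-4}$.

Let $\Psi^{(u)}$ be the resolvent obtained by also deleting column $u$ of $\Delta'$. Put $y^{(u)}=\mathbf 1_S^\top\Psi^{(u)}\le y$. Then
$$y=y^{(u)}+(y\Delta')_u\,e_u^\top\Psi^{(u)}.$$
Since $e_u^\top\Psi^{(u)}\Delta'e_u\le C\alpha\le1/2$, we obtain $(y\Delta')_u\le2(y^{(u)}\Delta')_u$.

Given the other columns, the entries of column $u$ of $\xi$ are independent indicators with means at most $2p$. By Chernoff's bound,
$$(y^{(u)}\Delta')_u\le\alpha\big(4p|y^{(u)}|_1+5\log d\,|y^{(u)}|_\infty\big)$$
except with probability $d^{-5}$.

Now $y=(\mathbf 1_S^\top+y\Delta')(\mathrm{Id}-A)^{-1}$. A union bound over $u$ and the column-sum hypothesis give
$$|y|_\infty\le K\big(1+Ca^2+10a|y|_\infty\big).$$
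This proves the claim for small $a$.

*In Steps 4–6 we now condition on other rows belonging to $\mathcal G_v$.* For every value of $\xi_v$,
$$\mathbf 1_S^\top(\mathrm{Id}-A^*)^{-1}=y+y_v\,\alpha\xi_v^\top(\mathrm{Id}-A^*)^{-1}$$
has entries at most $C$.

Let $P'_t\le P_t^*$ be the semigroups of Lemma 2 for $A'$ and $A^*$. If $w$ is the indicator of a subset of $S$, then
$$|w^\top P^*_t|^2\le|w^\top P_t^*|_1\,|w^\top P_t^*|_\infty\le C|w|_1e^{-ct}.$$
Expand $\tilde X(s)$ from time $-L/2$ by (14), and apply Lemma 3(a) given $\xi$. For $r,s\ge0$ this gives
$$\|\langle w,P'_r\tilde X(s)\rangle\|_4\le C\sqrt{|w|_1}\,e^{-cr}. \tag{9}$$
The initial state contributes at most $C|w|_1e^{-c(r+L)}$, which is absorbed because $|w|_1\le L$.

**Step 5: No single edge is learned.** We claim that
$$\|\pi_u(t\wedge\sigma)\|_4\le Cp\qquad(u\in S). \tag{10}$$
By Jensen's inequality we may reveal all groups except the one containing $u$.

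On $\mathcal F_{t\wedge\sigma}$, let $\Lambda$ be the likelihood ratio of "this group selects $u$" against "it selects nothing". Denote the second hypothesis by $\emptyset$. The relative change in intensity is $z=\alpha\tilde X_u/\lambda_v^\emptyset$.

For small $a$, the definition of $\sigma$ gives $|z|\le1$ and
$$\int_0^\sigma\lambda_v^\emptyset\big((1+z)^4-1-4z\big)ds\le22K\alpha^2C_1L\le1.$$
Hence $\mathbb E_\emptyset\Lambda^4\le e$. The posterior probability $\varpi$ of selecting $u$ is at most $2p\Lambda$. Therefore
$$\mathbb E\varpi^4=\mathbb E[\xi_{vu}\varpi^3]\le8p^4\,\mathbb E_\emptyset\Lambda^4,$$
which proves (10).

**Step 6: The posterior forecast is small.** We prove that
$$\rho:=\sup_{0\le t\le L}\|V(t)\mathbf 1_{t\le\sigma}\|_2\le Cp\sqrt n. \tag{11}$$

Let $\hat\lambda$ and $\hat M$ be the intensity and martingale in the observed filtration. Define
$$\zeta_s(x)=\operatorname{Cov}\big(\langle\xi_v,x\rangle,\langle\xi_v,\tilde X(s)\rangle\mid\mathcal F_s\big).$$
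The state equation and Bayes' formula give
$$d\tilde X=-(\mathrm{Id}-A')\tilde X\,ds+\alpha Ve_v\,ds+d\hat M,\qquad d\pi_u=\frac{\alpha\zeta_s(e_u)}{\hat\lambda_v}\,d\hat M_v .$$

Fix $t$, abbreviate $P'=P'_{t-s}$, and put $f(s)=\langle\pi(s),P'\tilde X(s)\rangle$. On $\{t\le\sigma\}$ we have $V(t)=f(t\wedge\sigma)$. The product rule gives
$$df=\langle\pi,P'd\hat M\rangle+\alpha V\langle\pi,P'e_v\rangle\,ds+\frac{\alpha}{\hat\lambda_v}\Big(\zeta_s(P'\tilde X)\,d\hat M_v+\zeta_s(P'e_v)\,dN_v\Big). \tag{12}$$
We bound $f(0)$ and the three terms of (12), integrated up to $t\wedge\sigma$.

*Initial value.* Since $\pi(0)=p\mathbf 1_S$, (9) gives $\|f(0)\|_2\le Cp\sqrt n$.

*First term.* By (10), $\|(\pi^\top P')_u\mathbf 1_{s\le\sigma}\|_4\le Cp(\mathbf 1_S^\top P')_u$. The variance of this martingale is therefore at most
$$Cp^2\int_0^\infty|\mathbf 1_S^\top P'_r|^2dr\le Cp^2n.$$

*Second term.* Since $\alpha|\pi|_1\le\alpha q_v\le9a$, its $L^2$ norm is at most $Ca\rho$.

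*Third term.* For $x=P'\tilde X(s)$ and $x=P'e_v$ we claim that
$$\|\zeta_s(x)\mathbf 1_{s\le\sigma}\|_2\le Cpn\,e^{-c(t-s)}. \tag{13}$$

If $q_v=1$, then $\xi_v$ has at most one nonzero entry, so
$$\zeta_s(x)^2\le\Big(\sum_u\pi_ux_u^2\Big)\Big(\sum_u\pi_u\tilde X_u^2\Big).$$
Now (13) follows from (10) and $\|x_u\|_8\le Ce^{-c(t-s)}$.

If $q_v\ge2$, then $q_v\le8pn$. For any deterministic $\xi_0$, conditional Cauchy–Schwarz and Jensen give
$$\|\zeta_s(x)\|_2\le\|\langle\xi_v-\xi_0,x\rangle\|_4\,\|\langle\xi_v,\tilde X\rangle\|_4 .$$
The second factor is at most $C\sqrt{q_v}$ by (9). The first is at most $C\sqrt{q_v}\,e^{-c(t-s)}$. For $x=P'\tilde X$, take $\xi_0=0$ and use (9). For $x=P'e_v$, take $\xi_0=p\mathbf 1_S$, which leaves a sum of $q_v$ independent centered variables bounded by $2|x|_\infty$. This proves (13).

Write $dN_v=\hat\lambda_v\,ds+d\hat M_v$ and use $\hat\lambda_v\ge1/(2K)$. By (13), the third term has $L^2$ norm at most $C\alpha pn$. This is at most $Cp\sqrt n$ because $n\le L$. This is the step that produces the cap $\min(k_v,L)$.

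Altogether $\rho\le Cp\sqrt n+Ca\rho$. Since $\rho$ is finite, (11) follows for small $a$.

**Step 7: Conclusion.** Off $\mathcal G_v$, use the crude conditional bound $\mathbb EV_v^2\le Cd^2$. By (11), the divergence in (8) is at most
$$C\alpha^2L\,(p^2m'+d^{-1})\le Ca^2b.$$
Data processing for the event $\{\tau\le\sigma\}$ gives
$$\bar{\mathbb P}(\tau\le\sigma)\le\frac{Ca^2b+\log2}{b/2}\le\frac14.$$
By Steps 1 and 2, with probability at least $1/2$ the change is admissible and $\tau>L$. Some admissible change therefore has $\mathrm{EDD}(\tau)\ge L/2$. ∎

## Appendix B: Proof of Theorem 2

The assumptions imply $b\to\infty$, $L=o(d/b)$ and $\eta=2I/d\to0$. Moreover, $|\psi(x)-x^2/2|\le|x|^3/2$, and Lemma 4 gives $\mathbb E|Z_v|^3\le CJ_v^{3/2}$. By Lemma 1, uniformly over the changes considered,
$$\max_vJ_v\to0,\qquad I_v=(1+o(1))\frac{J_v}{2\mu_v}.$$
Fix a small $\epsilon>0$.

### A. Upper bound

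Apply the maximal inequality to $e^{\ell_n-\ell_j}$ for each $j$, and bound $\mathbb P_\infty(|X|_1>d^3)$ as in Appendix A. This gives $\mathbb P_\infty(\tau\le n)\le n/(2\gamma)$, so $\mathbb E_\infty\tau\ge\gamma$.

Consider a stationary post-change window of length $T=\lceil(1+\epsilon)L\rceil$. Here $Y_v=X_v-\mu_v$. For $x\ge-\eta$ we have $\log(1+x)\ge x-x^2/(2(1-\eta))$. The increment of $\ell$ is therefore at least
$$\eta\sum_v\frac1{\mu_v}\int Y_v\,dR_v-\frac{\eta^2}{2(1-\eta)}\sum_v\frac1{\mu_v^2}\int Y_v^2\,dN_v .$$

By Lemma 5, the first term is at least
$$\eta\big((1-o_P(1))TI-O_P(\sqrt{Td})\big)=(2-o_P(1))\,TI^2/d.$$

For the second term, write $dN_v=\mu_v\,dt+Z_v\,dt+dM_v$. Lemmas 2 and 4, together with $\mathbb EY_v^2=\mu_v/2+o(1)$, give
$$T^{-1}\int Y_v^2\,dN_v=\mu_v^2/2+o(1)$$
in $L^1$, uniformly in $v$. The second term is thus $(1+o_P(1))TI^2/d$.

The increment is consequently at least $(1+\epsilon-o_P(1))b$. By Lemma 6, from any positive integer time after the change with no alarm so far, the procedure stops within $\lceil\log^2d\rceil+T$ with conditional probability $1-o(1)$. Hence $\mathrm{EDD}\le(1+\epsilon+o(1))L$.

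### B. Lower bound

Condition and shift time as in Lemma 7, and let $T=(1-3\epsilon)L$. Reserve $n=\lceil d/b\rceil$ nodes as parents. Then $L=o(n)$ and $n=o(d)$.

Independently, give each remaining node $v$ one uniformly chosen parent $u$ with probability
$$q=4(1+\epsilon)IL/d=4(1+\epsilon)b/I\to0.$$
Use the weight $\sqrt{\mu_v/(L\mu_u)}$, and lower the baseline to preserve the mean rate. Each changed node has $I_v=(1+o(1))/(4L)$. Since $qd\to\infty$, the change is admissible with probability $1-o(1)$.

The parents remain independent Poisson processes. Up to an error of size $O_P(de^{-L})$, the processes $\chi_u=(X_u-\mu_u)/\sqrt{\mu_u}$ are independent and stationary, with covariance $e^{-|t|}/2$. This error does not affect the estimates below. Put
$$H_{uu'}=\frac1L\int_0^T\chi_u\chi_{u'}\,dt,\qquad \Xi=\frac1{n^2}\sum_{u,u'}(e^{H_{uu'}}-1).$$

By Lemma 2, $\max|H_{uu'}|\le C$ with probability $1-o(1)$. We may therefore expand the exponential.

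- The average of $H_{uu'}$ is nonnegative and has mean $O(1/n)$.
- The diagonal contributes $O_P(1/n)$ to the higher powers.
- For $u\ne u'$, we have $\mathbb EH_{uu'}^2=(1+o(1))T/(4L^2)$. Lemma 4 gives $\mathbb EH_{uu'}^4=O(L^{-2})$.

Terms with disjoint indices are independent, so the average of the squares concentrates. The cubic remainder is $o_P(1/L)$. Hence
$$\Xi=(1+o_P(1))\,\frac{T}{8L^2}.$$

Given the parents, the mixture likelihood ratio is a product $\prod_v\Lambda_v$ of independent factors. Each satisfies $\Lambda_v\ge1-q$, and the Poisson likelihood formula gives the conditional identity $\mathbb E_\infty(\Lambda_v-1)^2=q^2\Xi$.

For $x\ge-q$ we have $\psi(x)\le x^2/(2(1-q))$. Under the mixture, the conditional mean of $\sum_v\log\Lambda_v$ is therefore at most
$$\frac{dq^2\Xi}{2(1-q)}=(1+o_P(1))(1+\epsilon)^2(1-3\epsilon)\,b\le(1-\epsilon+o_P(1))\,b.$$
Since $x\log^2x\le(x-1)^2$, the conditional variance is $O_P(b)$. Consequently
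$$\bar{\mathbb P}(\tau\le T)\le o(1)+\gamma^{1-\epsilon/2}\cdot\frac{16L}{\gamma}=o(1).$$
Thus $D\ge(1-3\epsilon-o(1))L$. Letting $\epsilon\downarrow0$ completes the proof. ∎

## Appendix C: Dimension-Free Statistics of Hawkes Processes

For $(\mu,A)\in\mathcal N_K$, put $P_t=e^{-(\mathrm{Id}-A)t}$ and $dM=dN-\lambda\,dt$. Then
$$X(t)-\bar\lambda=P_{t-t_0}(X(t_0)-\bar\lambda)+\int_{t_0}^tP_{t-s}\,dM(s). \tag{14}$$

**Lemma 2 (Exponential moments).** Entrywise, $0\le P_t\le(\mathrm{Id}-A)^{-1}$ and $P_{t+r}\ge e^{-r}P_t$. The row sums of $P_t$ are at most $K^2e^{-t/K^2}$.

Suppose that a process has intensity at most $\mu+AX$ after $t_0$. Let $\nu$ be a compactly supported measure on $(t_0,\infty)$ giving mass at most $c$ to every unit interval. Then
$$\log\mathbb E\big[e^{\int X_u\,d\nu}\mid\mathcal F_{t_0}\big]\le C\int\big(1+|X(t_0)|_\infty e^{-c(t-t_0)}\big)\,\nu(dt).$$
In stationarity, or once the second summand is bounded, each $X_u(t)$ thus has a bounded exponential moment. In the same situations, for $L\ge1$,
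$$\mathbb P\Big(\sup_{[0,L]}X_u^2+\int_0^LX_u^2\,dt>C(L+x^2)\Big)\le e^{-x}.$$

*Proof.* The first claims follow from the power series for $P_t$ and from $A\bar\lambda\le(1-K^{-2})\bar\lambda$.

Put $\delta_0=1/(2K^2)$ and
$$w(s)=\int_{t>s}e_u^\top e^{-(\mathrm{Id}-(1+\delta_0)A)(t-s)}\,\nu(dt).$$
This semigroup also has exponentially decaying row sums, so $0\le w\le\delta_0$ when $c$ is small. On that range $e^w-1\le(1+\delta_0)w$. It follows that
$$\exp\Big(\int_{t_0}^sX_u\,d\nu+w(s)X(s)-(1+\delta_0)\int_{t_0}^sw\mu\,dr\Big)$$
is a supermartingale, which gives the exponential bound. The stationary case follows by letting $t_0\to-\infty$.

For the last claim, apply the bound to every $r$-element subset of $\{1,\dots,n\}$, where $n=\lceil L\rceil$. By a union bound, except with probability $e^{-x}$, the $r$th largest of the $X_u(j)$ is at most $C(\log(en/r)+x/r)$ for every $r$. The squares sum to at most $C(n+x^2)$. Finally, $X_u(s)\le eX_u(j)$ on $[j-1,j]$. ∎

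**Lemma 3 (Linear forms).** In stationarity, let $G=\int_{-\infty}^th(s)\cdot dM(s)$, where $h$ is deterministic, bounded and exponentially decaying. Put $\|h\|^2=\int|h|^2ds$. Then

(a) $\mathbb EG^2\asymp\|h\|^2$, and $\|G\|_q\le C_q(\|h\|+\sup|h|)$ for $q\ge2$;

(b) $\mathbb E[X_u(t)G^2]\le C\|h\|^2$ for every $u$.

The upper bounds in (a) need only bounded moments of the intensities. Part (b) also holds with an intensity in place of $X_u$, since influence matrices have bounded row sums.

*Proof.* Part (a) follows from the isometry and the martingale Rosenthal inequality
$$\|G\|_q\le C_q\big(\|\langle G\rangle\|_{q/2}^{1/2}+\sup|h|\big).$$

For (b), let $G_s$ be the partial integral. Put $F_s=\mathbb E[X_u(t)-\bar\lambda_u\mid\mathcal F_s]$ and $l(s)=e_u^\top P_{t-s}$. Itô's formula gives
$$\mathbb E[G_t^2F_t]=\int_{-\infty}^t\sum_j\mathbb E\big[\lambda_j\,(h_j^2F_s+2h_jl_jG_s+h_j^2l_j)\big]ds .$$
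We have $|\mathbb E\lambda_jF_s|\le C$, $|\mathbb E\lambda_jG_s|\le C\|h\|$ and $\|l\|+\sup|l|\le C$. Each term is therefore at most $C\|h\|^2$. ∎

In the next three proofs, $P$ and $M$ refer to the stationary post-change process. Thus
$$\tilde Z_v(t)=\int_{-\infty}^th_v(t-s)\cdot dM(s),\qquad h_v(s)=\Delta_vP_s\ge0.$$

*Proof of Lemma 1.* Since $h_v(s+r)\ge e^{-r}h_v(s)$,
$$|h_v(s)|^2\le2\|h_v\|^2\le CJ_v\qquad(s\ge0). \tag{15}$$
Taking $s=0$ gives the first claim. Next,
$$\frac{Z_v^2}{2(\lambda_v+\lambda_v^*)}\le\lambda_v\psi(Z_v/\lambda_v)\le KZ_v^2 .$$
By Cauchy–Schwarz and Lemma 3(b),
$$J_v^2\le2I_v\,\mathbb E[Z_v^2(\lambda_v+\lambda_v^*)]\le CI_vJ_v. \qquad∎$$

Let $Z_v^\circ(t)=\int_0^\infty e^{-r}Z_v(t-r)\,dr$. Assign size $s(\tilde X_u)=1$ to the centered states, and size $\sqrt{J_v}$ to $\tilde Z_v$ and $\tilde Z_v^\circ$.

**Lemma 4 (Time averages).** Let $F,G$ be any of these centered processes, and let $\mathrm{av}$ be the average over a window of length $L\ge1$. Then $\|F\|_q\le C_qs(F)$, and
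$$\|\mathrm{av}F\|_q\le\frac{C_q\,\omega\,s(F)}{\sqrt L},\qquad\|\mathrm{av}(FG)-\mathbb EFG\|_q\le\frac{C_q\,\omega\,s(F)s(G)}{\sqrt L}.$$
Here $\omega=1$ if $F=\tilde X_u$, and $\omega=\log d$ otherwise.

*Proof.* Let $h,h'$ be the kernels of $F,G$, and put $F^r=\mathbb E[F(t)\mid\mathcal F_{t-r}]$. Lemma 2 gives $|h_v(s)|\le C\sqrt{dJ_v}\,e^{-cs}$. Together with (15) and Lemma 3(a), this yields
$$\|F^r\|_q\le C_qs(F)\min(1,e^{\omega-cr}).$$
Also, $\mathbb E[F(t)G(t)\mid\mathcal F_{t-r}]-\mathbb EFG$ equals
$$F^rG^r-\mathbb EF^rG^r+\int_0^r\sum_uh_u(s)h'_u(s)\big(A^*P_{r-s}\tilde X(t-r)\big)_u\,ds .$$
The $L^q$ norms of these expressions, summed over integers $r\ge0$, are at most $C_q\omega s(F)s(G)$.

Split the time integral into unit blocks. Write each block as the sum of the increments of its conditional expectations at successive lags. For each lag these increments form martingale differences. Burkholder's inequality, summed over the lags, gives both bounds. ∎

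**Lemma 5 (Excitation is visible in a node's own residuals).** In the stationary post-change regime, let $Y_v(t)=\int_{-\infty}^te^{-(t-s)}dR_v(s)$. For a set $\mathcal D$ of nodes and weights $0\le w_v\le K$,
$$\sum_{v\in\mathcal D}w_v\int_0^LY_v\,dR_v\ge\frac L2\sum_{v\in\mathcal D}w_vJ_v-\mathcal E,$$
where
$$\|\mathcal E\|_2\le C\sqrt L\,\log d\sum_{v\in\mathcal D}J_v+C\sqrt{L|\mathcal D|}.$$

*Proof.* Write $Y_v=Z_v^\circ+M_v^\circ$, with $M_v^\circ(t)=\int_{-\infty}^te^{-(t-s)}dM_v(s)$. Then
$$Y_v\,dR_v=Y_v\,dM_v+Z_v^\circ Z_v\,dt+M_v^\circ\,\mathbb EZ_v\,dt+M_v^\circ\tilde Z_v\,dt.$$
After summation and integration, the first and third terms have variance at most $CL|\mathcal D|$.

Since $h_v(s+r)\ge e^{-r}h_v(s)\ge0$, we have $\operatorname{Cov}(Z_v(r),Z_v(0))\ge e^{-r}\operatorname{Var}Z_v$. Hence $\mathbb EZ_v^\circ Z_v\ge J_v/2$. Lemma 4 bounds the fluctuation of the second term.

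By the product formula, the fourth term consists of two iterated martingale integrals and a bracket. The bracket is nonnegative because $h_v\ge0$, so we discard it. The iterated integrals have kernel
$$\varkappa_{vu}(s,s')=w_v\int_0^Le^{-(t-s)}h_{vu}(t-s')\,\mathbf 1_{t>s\vee s'}\,dt .$$
Minkowski's inequality gives $\sum_{v,u}\iint\varkappa_{vu}^2\le CL\sum_{v\in\mathcal D}\|h_v\|^2\le CL|\mathcal D|$. The isometry and Lemma 3(b) bound their second moments by the same quantity. ∎

**Lemma 6 (Forgetting the past).** Let $t_0\ge\kappa$, and condition on a history with $|X(t_0)|_1\le d^3$. Take at most three successive windows of length at most $n$, each preceded by its own gap of length $r\ge C\log(dn)$.

The windows can be coupled with independent stationary post-change copies so that, with probability at least $1-e^{-cr}$, the statistic of Algorithm 1, or the increment of $\ell$ over a window, changes by at most one.

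*Proof.* A Hawkes process is a superposition of independent clusters generated by Poisson immigrants [18]. Build each copy from the original clusters whose immigrants arrive in its gap or window, together with an independent supply of earlier clusters.

By Lemma 2, the expected number of events from earlier clusters after the midpoint of the gap is at most $d^Ce^{-cr}$. This holds for both the original process and the copy. When there are no such events, the differences in $X$ and $Y$ decay exponentially from that midpoint.

By Markov's inequality, all states and counts are at most $e^{c'r}$ with the required probability, where $c'$ may be taken as small as we wish. The statistics have Lipschitz constants polynomial in these quantities, $d$ and $n$. Here we use that $G\mapsto(\mathrm{Id}+G)^{-1}$ is 1-Lipschitz on positive semidefinite matrices. ∎

The last lemma adapts an argument of Lai [3] so that it also controls the state.

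**Lemma 7 (Choice of the change time).** Suppose that $\mathbb E_\infty\tau\ge\gamma$ and $C\log d\le L\le\gamma/2$. There are $\kappa\ge L$ and an event $\mathcal H\in\mathcal F_{\kappa-L}$ of positive probability such that $|X(\kappa-L)|_1\le16Kd$ on $\mathcal H$, and
$$\mathbb P_\infty(\tau\le\kappa+L\mid\mathcal H)\le16L/\gamma.$$

*Proof.* Put $a_j=\mathbb P_\infty(\tau>jL)$ and $x_j=\mathbb E_\infty[|X(jL)|_1;\,\tau>jL]$. By (14) and Lemma 2,
$$x_0\le Kd,\qquad x_{j+1}\le x_j/2+Kd\,a_j.$$
Choose $n$ with $s=\sum_{j\le n}a_j\ge\gamma/(2L)$. Then
$$\sum_{j\le n}x_j\le4Kds,\qquad\sum_{j\le n}(a_j-a_{j+2})\le2.$$
Hence some $j$ with $a_j>0$ satisfies
$$\frac{x_j}{4Kd}+\frac s2(a_j-a_{j+2})\le2a_j.$$
Take $\kappa=(j+1)L$ and $\mathcal H=\{\tau>jL,\ |X(jL)|_1\le16Kd\}$. Markov's inequality gives $\mathbb P_\infty(\mathcal H)\ge a_j/2$. Since $a_j-a_{j+2}\le8La_j/\gamma$, the claim follows. ∎
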